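\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\NM}{\mathrm{NM}}
\newcommand{\NMl}{\mathrm{NM}^{\leq}}
\newcommand{\WNMl}{\mathrm{WNM}^{\leq}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\kt}{\mathsf{t}}
\newcommand{\kn}{\mathsf{n}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ch}{\mathbf{C}}

\begin{document}

\title{Degree-preserving Nilpotent Minimum logic:\\ finitary intermediate logics and the ordinal $\varepsilon_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine all the finitary logics between $\NMl$, the paraconsistent degree-preserving companion of the Nilpotent Minimum logic NM, and classical propositional logic. We describe their lattice by means of an explicit well partial order, and we prove that each of them is finitely axiomatizable and coNP-complete. The lattice contains a descending chain of length $\varepsilon_0$ of paraconsistent sublogics of NM. In fact, the finite axiomatizability theorem is equivalent over $\ACA$ to the well-foundedness of $\varepsilon_0$, and a finite form of it is true but unprovable in Peano arithmetic. We also show that the degree-preserving logic of a finitely generated variety of MTL-algebras has only finitely many finitary extensions, whereas that of the locally finite variety of Weak Nilpotent Minimum algebras has continuum many.
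\end{abstract}

\section{Introduction}

A body of information does not become useless just because it contains a sentence and its negation. A logic is called {\em paraconsistent} when it respects this fact, that is, when $\varphi,\neg\varphi\vdash\psi$ fails in it. Fuzzy logics are a natural source of such systems. In its usual form a fuzzy logic L preserves full truth, and then it is explosive. Its {\em degree-preserving companion} $\mathrm{L}^\leq$ \cite{Bou} has the same theorems but preserves all lower bounds of truth values, and it is often paraconsistent \cite{Ertola}. One then wants to know in which ways classical inferences can be added to $\mathrm{L}^\leq$. This is the problem of describing the intermediate logics between $\mathrm{L}^\leq$ and classical propositional logic CPL.

For {\L}ukasiewicz logics the problem was studied in \cite{CEG,CEGG19}. Coniglio, Esteva, Gispert and Godo \cite{CEGG} studied it for G\"odel logic with an involution. In the finite-valued case they showed that the intermediate logics are given by products of matrices over chains, because the finite algebras involved are products of chains. At the end of their paper they propose to carry out such a study for other locally finite fuzzy logics, and they single out the Nilpotent Minimum logic NM of \cite{EG}. This logic becomes G\"odel logic with an involution when the operator $\Delta$ is added. Without $\Delta$, finite algebras no longer decompose into chains.

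Two parts of the picture for NM are known. Gispert \cite{Gispert} described the finitary extensions of the truth-preserving logic NM, which are all explosive. Gispert, Esteva, Godo and Coniglio \cite{GEGC} characterized and axiomatized logics given by lattice filters on NM-{\em chains}. However, infinitely many extensions of $\NMl$ may have the same linearly ordered models (Example~\ref{combs}).

In this paper we solve the problem for all finitary extensions of $\NMl$. We describe their lattice explicitly (Theorem~\ref{lattice}), and we show that every consistent one is finitely axiomatizable and coNP-complete (Theorem~\ref{basis}). In particular, every process of adding rules to $\NMl$ stops producing new logics after finitely many steps. We then show that this fact has exactly the strength of the well-foundedness of $\varepsilon_0$, the ordinal of Gentzen's consistency proof, over the base theory $\ACA$ (Theorem~\ref{reverse}). Moreover, the following statement is true, but Peano arithmetic does not prove it (Theorem~\ref{PA}).

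\begin{quote}
(FF) For every $c$ there is $N$ with the following property. If $R_0,\dots,R_N$ are finitary rules and each $R_i$ has at most $c+i$ variables, then some $R_j$ is derivable in $\NMl$ extended with $R_0,\dots,R_{j-1}$.
\end{quote}

\noindent Finally, we show that the finite-valued case is much simpler (Proposition~\ref{finval}), and that local finiteness alone does not even guarantee countably many finitary extensions (Theorem~\ref{wnm}).

Several of our tools have a history. The representation of finite NM-algebras by forests is that of Aguzzoli, Busaniche and Marra \cite{ABM}. Our axiomatizations are in the tradition of Jankov's characteristic formulas and of canonical rules \cite{Jerabek}, and the use of well quasi-orders to axiomatize all extensions of a logic goes back at least to Fine \cite{Fine}. The order that we meet is a relative of the gap orders on finite sequences, whose connection with $\varepsilon_0$ was found by Sch\"utte and Simpson \cite{SS}; see also \cite{Gordeev,RVW}. The model for measuring a basis theorem by an ordinal is Simpson's analysis of the Hilbert basis theorem \cite{SimpsonH}. What is new here is that such an order governs the extensions of one of the standard fuzzy logics.

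Section~\ref{prelim} fixes notation. In Section~\ref{trees} we reduce finite matrices to products of matrices over trees, and attach a finite code to each leaf. Section~\ref{between} contains the description of the intermediate logics, and Section~\ref{strength} the results on $\varepsilon_0$. Other locally finite fuzzy logics are treated in Section~\ref{other}, and we end with some conclusions.

\section{Preliminaries}\label{prelim}

\subsection{Truth-preserving Nilpotent Minimum logics}

We use the connectives $\odot,\to,\wedge,\vee,\bot$, and put $\neg\varphi:=\varphi\to\bot$ and $\top:=\neg\bot$. The logic MTL \cite{EG} is the logic of prelinear, bounded, commutative, integral residuated lattices. It has finitely many axioms and modus ponens as its only rule. Every MTL-algebra is a subdirect product of chains. Its congruences correspond to the lattice filters closed under $\odot$; they permute and form a distributive lattice.

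The Weak Nilpotent Minimum logic WNM is MTL plus the axiom $\neg(\varphi\odot\psi)\vee(\varphi\wedge\psi\to\varphi\odot\psi)$, and NM is WNM plus $\neg\neg\varphi\to\varphi$. The WNM-chains are the bounded chains with an order-reversing map $\neg$ satisfying $x\leq\neg\neg x$ and $\neg\top=\bot$, equipped with
\begin{equation}\label{ops}
x\odot y=\begin{cases}\min(x,y)&\text{if }x>\neg y\\ \bot&\text{otherwise,}\end{cases}
\quad
x\to y=\begin{cases}\top&\text{if }x\leq y\\ \max(\neg x,y)&\text{otherwise.}\end{cases}
\end{equation}
The NM-chains are those in which $\neg$ is an involution. Both varieties are locally finite. See \cite{EG,NEG} for these facts.

The nontrivial finite NM-chains are, up to a unique isomorphism,
$$\Ch^1_n=\{-n,\dots,n\}\quad\text{and}\quad \Ch^0_n=\{-n,\dots,n\}\setminus\{0\}\qquad(n\geq1),$$
with $\neg x=-x$. We call the superscript the {\em parity}. The nontrivial quotients of $\Ch^\pi_n$ are given by the {\em truncations} $t_k:\Ch^\pi_n\to\Ch^\pi_k$ for $1\leq k\leq n$, where $t_k(x)=\max(-k,\min(x,k))$.

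\subsection{Degree-preserving logics and their extensions}

Let L be an axiomatic extension of MTL. Its degree-preserving companion $\mathrm L^\leq$ is the finitary logic in which $\gamma_1,\dots,\gamma_k\vdash\varphi$ iff $\gamma_1\wedge\dots\wedge\gamma_k\to\varphi$ is a theorem of L, the empty conjunction being $\top$. An {\em extension} is a structural consequence relation in the same language that contains it.

Since premises can be conjoined, by a {\em rule} we mean a pair of formulas $\gamma/\varphi$, and we identify a finitary extension with the set of rules derivable in it. A rule {\em fails} in a matrix $\langle\A,F\rangle$ if some evaluation sends $\gamma$ into $F$ and $\varphi$ outside $F$. A matrix is a {\em model} of a finitary extension if none of its rules fails there. Every L-algebra with a lattice filter is a model of $\mathrm L^\leq$.

\begin{remark}\label{hilbert}
$\NMl$ has a finite Hilbert-style axiomatization. Take the axiom $\top$, adjunction, and the rules
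$$x\odot(x\to y)\,/\,y,\qquad (z\odot x)\odot(x\to y)\,/\,z\odot y,\qquad z\,/\,z\odot\alpha,$$
where $\alpha$ ranges over the axioms of NM and $z$ does not occur in $\alpha$. These are sound. By induction on proofs in NM, they derive $\chi\odot\vartheta$ from $\chi$ for every formula $\chi$ and every theorem $\vartheta$. So if $\gamma\to\varphi$ is a theorem, from $\gamma$ we obtain $\gamma\odot(\gamma\to\varphi)$ and then $\varphi$.
\end{remark}

The next observation is standard.

\begin{lemma}\label{fmp}
Let the variety of $\mathrm L$-algebras be locally finite, and let $L$ be a finitary extension of $\mathrm L^\leq$. A rule in $n$ variables that is not in $L$ fails in a finite model $\langle\A,F\rangle$ of $L$, where $\A$ is an $n$-generated $\mathrm L$-algebra and $F$ is a proper lattice filter.
\end{lemma}

\begin{proof}
Let the rule be $\gamma/\varphi$. Take the free algebra on its variables, and let $F$ consist of the classes of the formulas $\psi$ with $\gamma\vdash_L\psi$. This is a model of $L$, since every evaluation in $\A$ lifts to a substitution.
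\end{proof}

A quasi-order is a {\em wqo} if every infinite sequence in it has terms $x_i\leq x_j$ with $i<j$. Finite unions and finite products of wqos are wqos, and in a wqo every upset is finitely generated.

\section{Logics defined by matrices over trees}\label{trees}

\subsection{A normal form for finite matrices}

A {\em tree} is a finite poset with a least element, the root, in which the nodes below any node form a chain. Its maximal nodes are its {\em leaves}. The {\em level} $h(x)$ is the number of nodes $y\leq x$, and the {\em distance} from $y$ to $x\geq y$ is $h(x)-h(y)$. A {\em subtree} is a nonempty downset.

\begin{definition}
A {\em labelled tree} is a tree $T$ together with a parity $\pi=\pi(T)\in\{0,1\}$ and a kind, which is $\kt$ (truth) or $\kn$ (non-falsity). A one-node tree of parity $0$ is required to have kind $\kt$. Let
$$\A(T)=\Big\{a\in\prod_{x\in T}\Ch^\pi_{h(x)} : a_y=t_{h(y)}(a_x)\text{ whenever }y\leq x\Big\}.$$
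An element $a$ is {\em designated at the leaf} $\ell$ if $a_\ell=\top$ in the case of a $\kt$-tree, and if $a_\ell\neq\bot$ in the case of an $\kn$-tree. The matrix $M(T)$ consists of $\A(T)$ and the set of elements designated at all leaves. A {\em forest matrix} is a product $M(T_1)\times\dots\times M(T_k)$ with $k\geq1$. Its leaves are those of the $T_i$.
\end{definition}

A rule $\gamma/\varphi$ {\em fails at} a leaf $\ell$ of a forest matrix if, under some evaluation, $\gamma$ is designated at all leaves and $\varphi$ is not designated at $\ell$. Thus a rule fails in the matrix iff it fails at some leaf.

The coordinates of an element of $\A(T)$ are all positive, all zero or all negative. A subtree $S$ determines the positive element $[S]$ with $[S]_x=|\{y\in S:y\leq x\}|$. Note that $[S]_x=\top$ iff $x\in S$.

\begin{proposition}\label{normal}
Let $\A$ be an $n$-generated NM-algebra and $F$ a proper lattice filter of $\A$. Then $\langle\A,F\rangle$ defines the same logic as a forest matrix whose nodes have level at most $n+1$.
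\end{proposition}

\begin{proof}
We first recall the representation of $\A$ (cf.\ \cite{ABM}). Let $X$ be the set of congruences $\theta$ such that $\A/\theta$ is a nontrivial chain, ordered by reverse inclusion. By the description of quotients of chains, $X$ is a disjoint union of trees, and $\A/\theta\cong\Ch^\pi_{h(\theta)}$ with $\pi$ constant on each tree. By (\ref{ops}), an $n$-generated NM-chain has at most $2n+2$ elements, so $h(\theta)\leq n+1$.

The natural map from $\A$ to the product of the algebras $\A(T)$ of these trees is injective. It is also onto. Indeed, let $(a_\theta)$ be representatives in $A$ of the coordinates of an element of the product. For $\theta,\theta'\in X$, the join $\theta\vee\theta'$ is the total congruence or a node below both, so $a_\theta$ and $a_{\theta'}$ are congruent modulo it. For algebras with permuting and distributive congruences, this condition guarantees an $a$ with $a\equiv a_\theta\pmod\theta$ for all $\theta$ (the Chinese remainder theorem, see \cite{KP}).

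The filter $F$ is principal, so it is a product of principal filters ${\uparrow}a$ of the factors $\A(T)$. Factors with $a=\bot$ can be omitted without changing the logic, and at least one factor remains. Consider such a factor, and let $b\in\A(T)$.

Suppose that $a$ is positive, and let $S$ be the subtree $\{x:a_x=\top\}$. If $a_x=j$, the node of level $j$ below $x$ is in $S$. It follows that $b\geq a$ iff $b_x=\top$ for all $x\in S$. Give $S$ kind $\kt$.

Otherwise let $D=\{x:a_x\neq\bot\}$, a nonempty upset. If $x\in D$ and $a_x=-j$, then the node $y\leq x$ of level $j+1$ is in $D$, and $b_y\neq\bot$ implies $b_x\geq-j$. Hence $b\geq a$ iff $b_x\neq\bot$ for all $x\in D$, and it suffices to check this at the minimal nodes of $D$. Let $S$ be the subtree having these nodes as leaves, and give it kind $\kn$. This is allowed, because in parity $0$ the root is not in $D$.

In both cases, restriction is a surjective homomorphism $\A(T)\to\A(S)$, and ${\uparrow}a$ is the preimage of the designated set of $M(S)$. So replacing the factor by $M(S)$ does not change the logic.
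\end{proof}

A {\em tree map} $f:T'\to T$ is a map that sends the root to the root and such that, if $y$ is a child of $z$, then $f(y)$ is $f(z)$ or a child of $f(z)$.

\begin{lemma}\label{maps}
Let $f:T'\to T$ be a tree map and $\pi(T)\leq\pi(T')$. There is a homomorphism $f^*:\A(T)\to\A(T')$ such that $(f^*a)_y=\top$ iff $a_{f(y)}=\top$, and $(f^*a)_y=\bot$ iff $a_{f(y)}=\bot$.
\end{lemma}

\begin{proof}
For $y\in T'$ and $0\leq j\leq h(f(y))$ put
$$\iota_y(\pm j)=\pm|\{z\leq y:h(f(z))\leq j\}|.$$
As $f$ maps the path to $y$ monotonically onto the path to $f(y)$, the map $\iota_y$ is strictly increasing. It preserves $\neg$ and $\top$, so by (\ref{ops}) it embeds the chain at $f(y)$ into the chain at $y$. The nodes counted form an initial segment of the path, and therefore $t_{h(z)}\circ\iota_y=\iota_z\circ t_{h(f(z))}$ for $z\leq y$. Thus we can put $(f^*a)_y=\iota_y(a_{f(y)})$.
\end{proof}

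\subsection{Profiles and codes}

For a node $x$, let $m(x)$ be the least distance from $x$ to a leaf $\ell\geq x$. If $x_0<\dots<x_k$ is the path from the root to a leaf, the {\em profile} of that leaf is $(m(x_0),\dots,m(x_k))$. It is a profile in the following abstract sense.

\begin{definition}
A {\em profile} is a sequence of integers $(m_0,\dots,m_k)$ with $m_k=0$ and $1\leq m_i\leq m_{i+1}+1$ for $i<k$. For sequences of natural numbers, we write $(u_0,\dots,u_k)\preceq(w_0,\dots,w_n)$ if there is a nondecreasing surjection $g:\{0,\dots,n\}\to\{0,\dots,k\}$ with $u_{g(i)}\leq w_i$ for all $i$.
\end{definition}

The relation $\preceq$ is a partial order, compatible with concatenation. In a profile, $i+m_i$ is nondecreasing in $i$ and at most $k$. We write $\overline n$ for the profile $(n,n-1,\dots,0)$. Clearly $\overline n\preceq\overline{n+1}$.

\begin{lemma}\label{profiles}
Let $w=(m_0,\dots,m_k)$ be a profile.
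\begin{itemize}
\item[(i)] $\overline{m_0}\preceq w\preceq\overline k$.
\item[(ii)] There is a tree $T_w$ with at most $(k+1)^2$ nodes in which one leaf, the {\em main leaf}, has profile $w$, and all leaves have profile $\preceq w$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use $g(i)=m_0-\min(m_0,\dots,m_i)$ for the first inequality, and the identity for the second.

(ii) Take a path $x_0<\dots<x_k$, and attach to each $x_i$ with $i<k$ a path of $m_i$ new nodes. Then $m(x_i)=\min_{j\geq i}(j-i+m_j)=m_i$. The profile of the new leaf attached at $x_i$ is $(m_0,\dots,m_{i-1})$ followed by $\overline{m_i}$. It is $\preceq w$ by (i) applied to $(m_i,\dots,m_k)$.
\end{proof}

\begin{definition}\mbox{}
\begin{enumerate}
\item The {\em type} $\tp(T)$ of a labelled tree is $(\pi(T),-1)$ for a $\kt$-tree, and $(\pi(T),m(\text{root}))$ for an $\kn$-tree. The set of types
$$\Theta=(\{0,1\}\times\{-1,0,1,\dots\})\setminus\{(0,0)\}$$
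is ordered componentwise.
\item The {\em branch} of a leaf $\ell$ of $T$ is $(\pi(T),\kt,h(\ell)-1)$ for a $\kt$-tree, and $(\pi(T),\kn,w)$ for an $\kn$-tree, where $w$ is the profile of $\ell$. A branch $b$ determines the type of the tree, which we denote by $\tp(b)$. We put $b\leq b'$ in the following cases:
\begin{itemize}
\item $b=(0,\kt,0)$;
\item $b=(\pi,\kt,d)$ and $b'=(\pi',\kt,d')$, with $\pi\leq\pi'$ and $d\leq d'$;
\item $b=(\pi,\kn,w)$ and $b'=(\pi',\kn,w')$, with $\pi\leq\pi'$ and $w\preceq w'$.
\end{itemize}
\item A {\em code} is a pair $(U,b)$, where $b$ is a branch and $U$ is an upset of $\Theta$ containing $\tp(b)$. The set $\mathcal K$ of codes is partially ordered by
$$(U,b)\leq(U',b')\quad\text{iff}\quad U\supseteq U'\text{ and }b\leq b'.$$
The {\em code of a leaf} of a forest matrix $M$ is $(U_M,b)$, where $b$ is the branch of the leaf and $U_M$ is the upset generated by the types of the trees of $M$.
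\end{enumerate}
\end{definition}

\begin{proposition}\label{transfer}
Let $\ell,\ell'$ be leaves of forest matrices $M,M'$, with codes $\xi\leq\xi'$. Every rule that fails at $\ell$ fails at $\ell'$.
\end{proposition}

\begin{proof}
It suffices to find a homomorphism from the algebra of $M$ to that of $M'$ which preserves designated elements, and which sends elements not designated at $\ell$ to elements not designated at $\ell'$. We define it into each factor $M(T')$ of $M'$ separately, as a projection onto a factor $M(T)$ of $M$ followed by some $f^*$. By Lemma~\ref{maps}, $f^*$ preserves designated elements if $T$ is a $\kt$-tree (then only $\top$ is designated), and also if both are $\kn$-trees and $f$ sends leaves to leaves.

Suppose first that $\ell'\notin T'$. Since $U_{M'}\subseteq U_M$, we can choose $T$ with $\tp(T)\leq\tp(T')$. If $T$ is a $\kt$-tree, let $f$ be constant. Otherwise both are $\kn$-trees. Let $z_0<\dots<z_\mu$ be a shortest path from the root of $T$ to a leaf, and send each node at distance $j$ from the root of $T'$ to $z_{\min(j,\mu)}$. Leaves go to $z_\mu$.

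Now let $\ell'\in T'$, and take the tree $T$ containing $\ell$. If the branch of $\ell$ is $(0,\kt,0)$, then $\A(T)=\{\bot,\top\}$ and the constant map works. Otherwise the two trees have the same kind. Let $x_0<\dots<x_k=\ell$ and $y_0<\dots<y_n=\ell'$ be the paths from the roots. For $\kt$-trees we have $k\leq n$, and we send each node at distance $j$ from $y_0$ to $x_{\min(j,k)}$.

For $\kn$-trees, let $g$ witness the inequality between the profiles, and put $f(y_i)=x_{g(i)}$. For each $i$ fix a shortest path $x_{g(i)}=z_0<\dots<z_\mu$ to a leaf, so that $\mu=m(x_{g(i)})\leq m(y_i)$. If $y_i$ is the last of $y_0,\dots,y_n$ below a node $y$, at distance $j$ from it, put $f(y)=z_{\min(j,\mu)}$. This is a tree map. If $y$ is a leaf then $j\geq m(y_i)\geq\mu$, so $f(y)$ is a leaf.

For both kinds $f(\ell')=\ell$, and Lemma~\ref{maps} gives the condition at $\ell'$.
\end{proof}

\section{Logics between $\NMl$ and CPL}\label{between}

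\subsection{Canonical rules}\label{canon}

We now construct a rule that detects a given code. Under an evaluation in $\A(T)$, we write $\psi(x)$ for the coordinate at $x$ of the value of $\psi$. We say that $\psi$ {\em holds} at $x$ if $\psi(x)\neq\bot$. With respect to this notion $\wedge$ and $\vee$ behave classically, and the formula
$$\alpha\triangleleft\beta:=\neg(\beta\to\alpha)$$
holds at $x$ iff $\alpha(x)<\beta(x)$. Using variables $r,q,p_0,p_1,\dots$, define
\begin{align*}
\nabla\alpha&:=\neg\big(\neg(\alpha\odot\alpha)\odot\neg(\alpha\odot\alpha)\big),\\
\chi_0&:=\top,\qquad \chi_1:=\neg\nabla r\wedge\neg\nabla\neg r,\\
\delta_0&:=r,\qquad \delta_n:=(\neg p_0\triangleleft p_0)\wedge\bigwedge_{0<j<n}(p_{j-1}\triangleleft p_j)\wedge(p_{n-1}\triangleleft\top)\quad(n\geq1),\\
\eta_i&:=p_i\triangleleft(q\to p_i).
\end{align*}
The following facts are immediate from (\ref{ops}).
\begin{itemize}
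\item[(F1)] The value of $\nabla\alpha$ is $\top$ if that of $\alpha$ is positive, and $\bot$ otherwise. The value of $\chi_1$ is $\top$ if that of $r$ is zero, and $\bot$ otherwise.
\item[(F2)] For $n\geq1$, $\delta_n$ holds at $x$ iff $0<p_0(x)<\dots<p_{n-1}(x)<h(x)$, and its value is always negative. It never holds at a node of level $\leq n$. Under the evaluation $p_j\mapsto[\{x:h(x)\leq j+1\}]$ it holds at all nodes of level $>n$.
\item[(F3)] If $q(x)=\top$, no $\eta_i$ holds at $x$. If $q(x)$ and $p_i(x)$ are positive, $\eta_i$ holds at $x$ iff $q(x)\leq p_i(x)<h(x)$.
\end{itemize}

\begin{lemma}\label{key}
Let $k\geq1$, and suppose that $q(\ell)=\top$ and $\delta_k$ holds at the leaf $\ell$. For $v\leq\ell$ let $g(v)=|\{j<k:p_j(\ell)<h(v)\}|$. Then $g$ is a nondecreasing surjection onto $\{0,\dots,k\}$, and for every leaf $\ell'\geq v$:
\begin{itemize}
\item[(i)] if $i<g(v)$, then $\eta_i$ does not hold at $\ell'$;
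\item[(ii)] if $1\leq n\leq k$ and $\delta_n$ holds at $\ell'$, then $h(\ell')-h(v)\geq n-g(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F2), $g$ is $0$ at the root and $k$ at $\ell$, and it grows by $0$ or $1$ at each step. Let $j=g(v)$. The coordinates of an element at $\ell$ and at $\ell'$ have the same truncation at $v$. Hence $0<p_i(\ell')<h(v)$ for $i<j$, while $q(\ell')\geq h(v)$ and $p_i(\ell')\geq h(v)$ for $j\leq i<k$. Now (i) follows from (F3). In (ii) we may assume $n>j$, and then $h(v)\leq p_j(\ell')<\dots<p_{n-1}(\ell')<h(\ell')$.
\end{proof}

For a profile $w=(m_0,\dots,m_k)$ put
$$\gamma_w:=\delta_k\vee\bigvee_{i<k}(\delta_{i+m_i}\wedge\eta_i).$$
To a type we associate the formula $\kappa_{(\pi,-1)}:=\chi_\pi$ or, for $n\geq0$, the formula $\kappa_{(\pi,n)}:=\chi_\pi\wedge\delta_n$. To a branch $b$ we associate the rule
$$\gamma_b/\varphi_b:=\begin{cases}\chi_\pi\,/\,\neg\delta_d&\text{if }b=(\pi,\kt,d)\\ \chi_\pi\wedge\gamma_w\,/\,\neg q&\text{if }b=(\pi,\kn,w).\end{cases}$$
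A formula is {\em satisfiable} in a matrix if it takes a designated value there.

\begin{lemma}\label{local}
Let $T$ be a labelled tree, $\tau$ a type and $b$ a branch.
\begin{itemize}
\item[(i)] $\kappa_\tau$ is satisfiable in $M(T)$ iff $\tau\leq\tp(T)$.
\item[(ii)] If $\gamma_b$ is satisfiable in $M(T)$, then $\tp(b)\leq\tp(T)$.
\item[(iii)] $\gamma_b/\varphi_b$ fails in $M(T)$ iff $T$ has a leaf with branch $\geq b$.
\end{itemize}
\end{lemma}

\begin{proof}
We first settle the cases that involve $\delta_0$. The formula $\chi_1\wedge r$ is satisfiable exactly over the $\kn$-trees of parity $1$, and $\chi_1\wedge r/\neg q$ fails exactly over these. This covers $\tau=(1,0)$ and $b=(1,\kn,\overline0)$. The rule $\top/\neg r$ fails over every tree, and $\chi_1/\neg r$ fails exactly over the $\kt$-trees of parity $1$. This covers (iii) for $b=(\pi,\kt,0)$.

In the remaining cases $r$ occurs only in $\chi_\pi$, whose effect is just to require $\pi\leq\pi(T)$. Then (i) follows from (F2), and (ii) is clear for $\kt$-branches. For $d\geq1$ the value of $\neg\delta_d$ is positive, so it is always designated over an $\kn$-tree. Over a $\kt$-tree it can be undesignated iff some leaf has level $>d$. This proves (iii) for $\kt$-branches.

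It remains to consider $b=(\pi,\kn,w)$, where $w=(m_0,\dots,m_k)$ and $k\geq1$. If $\gamma_w$ is designated, then $T$ is an $\kn$-tree, since the value of $\gamma_w$ is negative. Also, at each leaf some $\delta_n$ with $n\geq m_0$ holds. This proves (ii).

Suppose that $\gamma_w/\neg q$ fails at $\ell$. Then $q(\ell)=\top$, so $\delta_k$ holds at $\ell$ by (F3). Take $g$ from Lemma~\ref{key}, and let $v\leq\ell$ and $j=g(v)$. By Lemma~\ref{key}(i), at any leaf $\ell'\geq v$ some $\delta_{i+m_i}$ with $j\leq i\leq k$ holds. By Lemma~\ref{key}(ii),
$$h(\ell')-h(v)\geq i+m_i-j\geq m_j.$$
Thus $m(v)\geq m_{g(v)}$, and $g$ shows that $w$ is below the profile of $\ell$.

Conversely, let $T$ be an $\kn$-tree and let $g$, viewed as a map on the path to $\ell$, witness that $w$ is below the profile of $\ell$. For $x\in T$ let $v(x)$ be the greatest node below both $x$ and $\ell$, and put
$$\lambda(x)=g(v(x))+h(x)-h(v(x)).$$
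This function is $0$ at the root and grows by $0$ or $1$ along each edge. Evaluate $p_j$ as $[\{x:\lambda(x)\leq j\}]$ and $q$ as $[\{x:x\leq\ell\}]$. Then $\delta_n$ holds at $x$ whenever $\lambda(x)\geq n\geq1$. Let $\ell'$ be a leaf, $v=v(\ell')$ and $i=g(v)$. We have $\lambda(\ell')\geq i+m(v)\geq i+m_i$, so $\delta_{i+m_i}$ holds at $\ell'$. If $i=k$, this is the first disjunct of $\gamma_w$. If $i<k$, then $\lambda(\ell')>i$ and hence $q(\ell')=h(v)\leq p_i(\ell')<h(\ell')$, so $\eta_i$ holds at $\ell'$ as well. Therefore $\gamma_w$ is designated, while $\neg q$ is not designated at $\ell$.
\end{proof}

Write $(s;\alpha,\beta)$ for $(\nabla s\wedge\alpha)\vee(\neg\nabla s\wedge\beta)$. In $\A(T)$ this formula has the value of $\alpha$ if $s$ is positive, and that of $\beta$ otherwise. As $\Theta$ is a union of two chains, an upset of $\Theta$ has at most two minimal elements.

\begin{definition}
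Let $\xi=(U,b)$ be a code, and let $\tau,\tau'$ be the minimal elements of $U$, possibly equal. With new variables $s,s'$, the {\em canonical rule} of $\xi$ is
$$R_\xi:\qquad \frac{(s;\ \gamma_b,\ (s';\kappa_\tau,\kappa_{\tau'}))}{(s;\ \varphi_b,\ \top)}.$$
\end{definition}

\begin{proposition}\label{canonical}
$R_\xi$ fails in a forest matrix $M$ iff $M$ has a leaf with code $\geq\xi$.
\end{proposition}

\begin{proof}
A rule fails in a product iff its premise is satisfiable in all factors and the rule fails in some factor. By Lemma~\ref{local}(i),(ii), and since $\tp(b)\in U$, the premise of $R_\xi$ is satisfiable in $M(T)$ iff $\tp(T)\in U$. So the first condition says that $U_M\subseteq U$. Moreover, $R_\xi$ fails in $M(T)$ iff $\gamma_b/\varphi_b$ does. By Lemma~\ref{local}(iii), the second condition says that some leaf has branch $\geq b$.
\end{proof}

\subsection{The order on codes}\label{order}

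For a sequence $c$, let $c^+$ be the result of adding $1$ to each entry. Let $\mathcal B$ be the set of possibly empty sequences $c$ such that the concatenation $c0$ is a profile. A nonempty member of $\mathcal B$ ends with $1$. Cutting at its first $1$ writes it uniquely as $c_1^+1c_2$ with $c_1,c_2\in\mathcal B$, and all sequences of this form are in $\mathcal B$. Thus $\mathcal B$ is a copy of the set of finite ordered binary trees. Embeddability of these trees is the least relation $\trianglelefteq$ such that:
\begin{itemize}
\item the empty sequence is below every member of $\mathcal B$;
\item if $c\trianglelefteq c_1$ or $c\trianglelefteq c_2$, then $c\trianglelefteq c_1^+1c_2$;
\item if $c_1\trianglelefteq d_1$ and $c_2\trianglelefteq d_2$, then $c_1^+1c_2\trianglelefteq d_1^+1d_2$.
\end{itemize}
We use the binary case of Kruskal's theorem (see \cite{Freund1,Freund2}):
\begin{center}
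(K)\quad $(\mathcal B,\trianglelefteq)$ is a wqo.
\end{center}
Write $c\sqsubseteq d$ if $c$ is empty or $c\preceq d'$ for some segment $d'$ of consecutive entries of $d$.

\begin{lemma}\label{binary}
If $c\trianglelefteq d$, then $1c\preceq1d$.
\end{lemma}

\begin{proof}
Suppose that $c,d\in\mathcal B$ and $c\sqsubseteq d$. If $c$ is nonempty, the segment $d'$ can be taken to be final, because later entries can be sent to the last entry of $c$, which is $1$. In all cases $1c\preceq1d$, because the remaining entries can be sent to the initial $1$.

So it suffices to check that $\sqsubseteq$ satisfies the three clauses above. The first two are clear. For the third, $c_1^+$ is empty or $\preceq$ a final segment of $d_1^+$, and $1c_2\preceq1d_2$. Concatenation gives the claim.
\end{proof}

\begin{proposition}\label{wqo}
$\mathcal K$ is a wqo.
\end{proposition}

\begin{proof}
Consider an infinite sequence of profiles, the first of which has length $k+1$. If a later one begins with an entry $\geq k$, it is above the first by Lemma~\ref{profiles}(i). Otherwise infinitely many of them begin with the same number $n$, and we may assume $n\geq1$.

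Cut such a profile just before the first occurrence of each of $n-1,\dots,0$. Since entries decrease by at most $1$ at each step, we get pieces $u_n,\dots,u_1$ followed by $0$, where $u_i$ begins and ends with $i$ and has no smaller entry. So $u_i$ is obtained from $1c_i$, for some $c_i\in\mathcal B$, by adding $i-1$ to every entry. By (K), $\mathcal B^n$ is a wqo. Hence the tuple $(c_n,\dots,c_1)$ of one of our profiles is componentwise below that of a later one. By Lemma~\ref{binary}, the first of these two profiles is $\preceq$ the second.

Thus the profiles form a wqo, and so do the branches. The upsets of $\Theta$ under $\supseteq$ embed in $(\omega+1)^2$, and therefore form a wqo too.
\end{proof}

\subsection{The lattice of finitary extensions}

For a type $\tau$ let $P_\tau$ be the labelled path of type $\tau$ with the fewest nodes, and let $b_\tau$ be the branch of its leaf. So $b_{(\pi,-1)}=(\pi,\kt,0)$ and $b_{(\pi,n)}=(\pi,\kn,\overline n)$ for $n\geq0$. By Lemma~\ref{profiles}(i), $b_\tau$ is the least branch of type $\tau$.

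For a branch $b$ let $T_b$ be the path with $d+1$ nodes if $b=(\pi,\kt,d)$, and the tree $T_w$ if $b=(\pi,\kn,w)$, with the parity and kind of $b$. For a code $\xi=(U,b)$ put
$$M_\xi=M(T_b)\times\prod_{\tau\text{ minimal in }U}M(P_\tau).$$
The main leaf of $T_b$ (its only leaf, if it is a path) has code $\xi$ in $M_\xi$.

\begin{definition}
Let $S$ be a downset of $\mathcal K$. A code $(U,b)\in S$ is {\em supported} in $S$ if $(U,b_\tau)\in S$ for each minimal $\tau\in U$. The downset $S$ is {\em admissible} if each of its members is below a code supported in $S$.
\end{definition}

\begin{theorem}\label{lattice}
The map $L\mapsto S(L)=\{\xi\in\mathcal K:R_\xi\notin L\}$ is a dual isomorphism from the lattice of finitary extensions of $\NMl$ onto the set of admissible downsets of $\mathcal K$ ordered by inclusion. The rules of $L$ are those valid in all the matrices $M_\xi$ with $\xi$ supported in $S(L)$. The inconsistent logic corresponds to $\emptyset$, and all other finitary extensions are contained in {\rm CPL}.
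\end{theorem}

\begin{proof}
By Lemma~\ref{fmp} and Proposition~\ref{normal}, a rule is in $L$ iff it is valid in all forest models of $L$. So Proposition~\ref{canonical} gives
\begin{equation}\label{SL}
\xi\in S(L)\quad\text{iff}\quad\text{some forest model of $L$ has a leaf with code }\geq\xi.
\end{equation}
In particular $S(L)$ is a downset. By (\ref{SL}) and Proposition~\ref{transfer}, a forest matrix is a model of $L$ iff the codes of all its leaves are in $S(L)$. Hence $S(L')\subseteq S(L)$ implies that every forest model of $L'$ is a model of $L$, and so that $L\subseteq L'$. The converse implication is clear.

Let $M$ be a forest model of $L$. Each minimal $\tau\in U_M$ is the type of a tree of $M$, and the branches of that tree are $\geq b_\tau$. Hence the codes of the leaves of $M$ are supported in $S(L)$. By (\ref{SL}), $S(L)$ is admissible.

Now let $S$ be admissible, and let $L$ consist of the rules valid in all $M_\xi$ with $\xi$ supported in $S$. By Lemma~\ref{profiles}(ii), the codes of all leaves of these matrices are in $S$. Every member of $S$ is below one of these codes. So $S(L)=S$ by Proposition~\ref{canonical}.

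The last assertion holds because the two-element Boolean matrix is a submatrix of every forest matrix.
\end{proof}

\begin{theorem}\label{basis}
Every finitary extension $L$ of $\NMl$ is finitely axiomatizable. It is obtained by adding to $\NMl$ the canonical rules of the finitely many minimal elements of $\mathcal K\setminus S(L)$. If $L$ is consistent, derivability from finitely many premises in $L$ is coNP-complete.
\end{theorem}

\begin{proof}
By Proposition~\ref{wqo}, the upset $\mathcal K\setminus S(L)$ is generated by finitely many minimal codes $\xi_1,\dots,\xi_e$. Let $L'\subseteq L$ be the extension of $\NMl$ by their canonical rules. The downset $S(L')$ contains no $\xi_i$, so $S(L')\subseteq S(L)$. By Theorem~\ref{lattice}, $L=L'$. Remark~\ref{hilbert} completes the axiomatization.

Let $R$ be a rule in $n$ variables. By Lemma~\ref{fmp}, Propositions~\ref{normal} and~\ref{transfer}, and (\ref{SL}), we have $R\notin L$ iff $R$ fails at the main leaf of $M_\xi$ for some $\xi\in S(L)$ such that all nodes of $M_\xi$ have level at most $n+1$. Such a matrix has $O(n^2)$ nodes, so $\xi$ and a refuting evaluation can be guessed, and the refutation checked, in polynomial time. The condition $\xi\in S(L)$ says that $\xi_i\not\leq\xi$ for all $i$. This too takes polynomial time, as there are only polynomially many nondecreasing surjections onto a fixed set. So $L$ is in coNP.

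Finally, let $L$ be consistent. If $\psi(p_1,\dots,p_n)$ is a classical tautology, then $\psi(\nabla p_1,\dots,\nabla p_n)$ is a theorem of NM by (F1), and hence of $L$. Otherwise it is not a theorem of CPL, and hence not of $L$. This proves coNP-hardness.
\end{proof}

In particular, $\NMl$ has only countably many finitary extensions, and they contain no infinite strictly ascending chain.

\begin{example}\label{combs}
For $k\geq1$ let $w_k=(1,\dots,1,0)$, with $k$ ones, and let $K_k$ be the logic of $M(T_b)$ for $b=(0,\kn,w_k)$. Then $S(K_k)$ is the downset generated by $({\uparrow}(0,1),b)$. Since $w_k\prec w_{k+1}$, we have $K_1\supsetneq K_2\supsetneq\cdots$. On the other hand, Proposition~\ref{normal} turns a matrix over a finite chain into the matrix of a path. As $\overline2\not\preceq w_k$, the only paths that give models of $K_k$ are $P_{(0,-1)}$ and $P_{(0,1)}$. By local finiteness, all the $K_k$ have the same models over NM-chains, finite or infinite.
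\end{example}

\section{Paraconsistent extensions of $\NMl$ and the ordinal $\varepsilon_0$}\label{strength}

For an ordinal $\alpha<\varepsilon_0$ with Cantor normal form $\omega^{\alpha_1}+\dots+\omega^{\alpha_n}$, where $\alpha_1\geq\dots\geq\alpha_n$, define recursively
$$c(\alpha)=c(\alpha_1)^+1\ \cdots\ c(\alpha_n)^+1\in\mathcal B.$$
In particular $c(0)$ is empty. This is the usual coding of ordinals by binary trees. The length $\|\alpha\|$ of $c(\alpha)$ is the number of occurrences of $\omega$ in the hereditary normal form of $\alpha$. We call the sequences $c(\alpha_i)^+1$ the {\em blocks} of $c(\alpha)$.

\begin{lemma}\label{ordinals}
If $c(\alpha)\sqsubseteq c(\beta)$, then $\alpha\leq\beta$.
\end{lemma}

\begin{proof}
We use induction on $\|\beta\|$, and may assume $\alpha>0$. Let $\alpha=\sum_i\omega^{\alpha_i}$ and $\beta=\sum_j\omega^{\beta_j}$ in normal form, and let $g$ be a witnessing map from a segment of $c(\beta)$ onto $c(\alpha)$. Let $I_i$ consist of the positions that $g$ sends into the part $c(\alpha_i)^+$ of the $i$-th block, together with the first position sent to the final $1$ of that block.

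The $I_i$ are disjoint intervals, arranged in increasing order, and $|I_i|\geq\|\alpha_i\|+1$. All entries in $I_i$ except possibly the last are $\geq2$. So $I_i$ lies in a single block of $c(\beta)$, say the block number $j(i)$, and $I_i$ without its last position lies in $c(\beta_{j(i)})^+$. Hence $c(\alpha_i)\sqsubseteq c(\beta_{j(i)})$, and $\alpha_i\leq\beta_{j(i)}$ by induction.

If the $j$-th block contains two or more of the intervals $I_i$, then each of them has $\|\alpha_i\|<\|\beta_j\|$, so $\alpha_i\neq\beta_j$ and thus $\alpha_i<\beta_j$. Therefore $\sum_{j(i)=j}\omega^{\alpha_i}\leq\omega^{\beta_j}$ for every $j$. Since $j(i)$ is nondecreasing, summing over $j$ gives $\alpha\leq\beta$.
\end{proof}

For $0<\alpha<\varepsilon_0$ let $w(\alpha)=c(\alpha)0$. Let $R(\alpha)$ be the rule $\gamma_{w(\alpha)}/\neg q$, which has $\|\alpha\|+1$ variables. Let $M(\alpha)$ be the matrix of $T_{w(\alpha)}$ as an $\kn$-tree of parity $0$. By Lemmas~\ref{local}(iii) and~\ref{profiles}(ii), $R(\alpha)$ fails in $M(\beta)$ iff $w(\alpha)\preceq w(\beta)$. The latter implies $c(\alpha)\sqsubseteq c(\beta)$. By Lemma~\ref{ordinals},
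\begin{equation}\label{sep}
R(\alpha)\text{ fails in }M(\alpha),\quad\text{and}\quad R(\alpha)\text{ is valid in }M(\beta)\text{ if }\beta<\alpha.
\end{equation}

\begin{theorem}\label{chain}
There are finitary paraconsistent logics $L_\alpha$, for $0<\alpha<\varepsilon_0$, such that $\NMl\subseteq L_\beta\subsetneq L_\alpha\subseteq\NM$ whenever $\alpha<\beta$.
\end{theorem}

\begin{proof}
Let $L_\alpha$ be the extension of $\NMl$ by the rules $R(\beta)$ with $\beta>\alpha$. By (\ref{sep}), $M(\alpha)$ is a model of $L_\alpha$, and $R(\beta)\in L_\alpha\setminus L_\beta$ for $\alpha<\beta$. In $M(\alpha)$ the element $[\{\text{root}\}]$ and its negation are both designated, so $L_\alpha$ is paraconsistent. The premise of $R(\beta)$ never takes the value $\top$ in a nontrivial NM-chain, so $R(\beta)$ is derivable in NM.
\end{proof}

Recall that $\ACA$ is the system of second-order arithmetic with arithmetical comprehension, a conservative extension of Peano arithmetic PA \cite{SimpsonB}. Ordinals below $\varepsilon_0$ are represented by their normal forms. We need the following known results.
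\begin{itemize}
\item[(a)] Over $\ACA$, (K) is equivalent to the well-foundedness of $\varepsilon_0$, which $\ACA$ does not prove. This rests on work of de Jongh, Schmidt and Gentzen; see \cite[Section~6]{Freund2} and \cite{Freund1}.
\item[(b)] $\ACA$ proves Ramsey's theorem for pairs and Higman's lemma, which says that the finite sequences over a wqo form a wqo under embeddability \cite[Sections III.7 and X.3]{SimpsonB}.
\item[(c)] PA does not prove that for every $K$ there is a bound on the lengths of the sequences $\varepsilon_0>\alpha_0>\dots>\alpha_n$ with $\|\alpha_i\|\leq K+i$ for all $i$. This is due to Friedman; a stronger result is proved in \cite{Weiermann}.
\end{itemize}

\begin{theorem}\label{reverse}
Over $\ACA$, the following are equivalent:
\begin{itemize}
\item[(i)] every finitary extension of $\NMl$ is finitely axiomatizable;
\item[(ii)] for every infinite sequence of rules $R_0,R_1,\dots$, some $R_j$ is derivable in $\NMl$ extended with $R_0,\dots,R_{j-1}$;
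\item[(iii)] $\varepsilon_0$ is well-founded.
\end{itemize}
In particular, $\ACA$ does not prove (i).
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The extension generated by all the $R_i$ exists by arithmetical comprehension. Its finitely many axioms and rules are derivable from finitely many $R_i$, and any larger index $j$ will do.

(ii)$\Rightarrow$(iii). Suppose that $\alpha_0>\alpha_1>\cdots$ is an infinite descending sequence. By (\ref{sep}), $M(\alpha_j)$ validates $R(\alpha_i)$ for $i<j$ and refutes $R(\alpha_j)$. This contradicts (ii). The proof of (\ref{sep}) concerns finite objects only and uses only arithmetical induction.

(iii)$\Rightarrow$(i). We go through the proof of Theorem~\ref{basis}. The algebraic facts of Section~\ref{prelim} are needed only for countable algebras, where their usual proofs are available in $\ACA$. The filter in Lemma~\ref{fmp} and the set $S(L)$ are arithmetical in $L$. Sections~\ref{trees} and~\ref{canon} and Lemma~\ref{binary} concern finite objects only. It remains to prove Proposition~\ref{wqo}. By (a) we have (K). By Higman's lemma, applied to sequences of equal length, $\mathcal B^n$ is a wqo for all $n$. The rest of that proof uses only the pigeonhole principle and Ramsey's theorem for pairs.
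\end{proof}

\begin{theorem}\label{PA}
The statement {\rm (FF)} of the Introduction is true, and it is not provable in {\rm PA}.
\end{theorem}

\begin{proof}
Fix $c$. Up to renaming of variables and equivalence of formulas in NM, there are only finitely many rules with at most $c+i$ variables. So the finite sequences that obey the bounds in (FF), and in which no rule follows from the earlier ones, form a finitely branching tree up to this equivalence. By Theorems~\ref{basis} and~\ref{reverse} it has no infinite path. By K\"onig's lemma it is finite, which proves (FF).

Now argue in PA + (FF). Given $K$, take $N$ as in (FF) for $c=K+1$. Suppose that $\alpha_0>\dots>\alpha_{N+1}$ and $\|\alpha_i\|\leq K+i$. For $i\leq N$, the rule $R(\alpha_i)$ has at most $c+i$ variables. By (\ref{sep}), which is provable in PA, none of these rules follows from the earlier ones. This contradicts the choice of $N$. So (FF) implies in PA the statement in (c).
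\end{proof}

\section{Other locally finite fuzzy logics}\label{other}

Long chains of finitary extensions require infinitely many truth values.

\begin{proposition}\label{finval}
Let $\mathrm L$ be the logic of a variety generated by finitely many finite MTL-chains. Then $\mathrm L^\leq$ has finitely many finitary extensions.
\end{proposition}

\begin{proof}
Nontrivial finite MTL-chains are subdirectly irreducible, so by J\'onsson's lemma the variety contains only finitely many of them. The first two paragraphs of the proof of Proposition~\ref{normal} represent each finite L-algebra as the algebra of compatible families over a forest of bounded height, with chains on the nodes and quotient maps on the edges. For a matrix $M$ with filter ${\uparrow}a$, label each node $x$ also with $a_x$. There are finitely many possible labels.

Suppose that two roots, or two children of one node, generate isomorphic labelled upsets. Delete one of these upsets, and call the new matrix $M'$. Then $M'$ embeds in $M$ by copying coordinates, and $M$ embeds in $M'\times M'$. So they validate the same rules. By induction on the height, only finitely many labelled forests of bounded height have no such repetition. The claim follows from Lemma~\ref{fmp}.
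\end{proof}

On the other hand, Theorem~\ref{basis} does not extend to all locally finite fuzzy logics. It is enough to allow one element with $x\neq\neg\neg x$ in each chain.

\begin{theorem}\label{wnm}
There are continuum many finitary paraconsistent logics between $\WNMl$ and {\rm WNM}. In particular, some of them are undecidable and not finitely axiomatizable.
\end{theorem}

\begin{proof}
For $n\geq2$, let $\Ch_n^*$ be the WNM-chain obtained from $\Ch^0_n$ by inserting an element $*$ between $-n$ and $-(n-1)$, with $\neg{*}=n-1$. For $k<n$ the truncation $t_k$, extended by $t_k(*)=-k$, is the quotient map by the filter $\{k,\dots,n\}$. So in an $\kn$-tree of parity $0$ we may declare some leaves {\em starred}, use $\Ch^*_{h(\ell)}$ at those leaves, and define the matrix as before. It is a model of $\WNMl$. The other leaves are called {\em plain}. The meaning of $\triangleleft$, facts (F2) and (F3), and Lemma~\ref{key} remain valid, with the same proofs. The formula $\zeta:=s\triangleleft\neg\neg s$ holds at a node iff $s$ has the value $*$ there.

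For odd $k\geq3$, take a path $x_0<\dots<x_k$ and star $x_k$. For each even $i<k-1$, give $x_i$ a new starred leaf as a child. For each odd $i<k$, attach to $x_i$ a path of two new nodes ending in a plain leaf. Let $N_k$ be the resulting matrix. Let $Q_k$ be the rule $\beta_0\vee\dots\vee\beta_k\,/\,\neg q$, where
$$\beta_k=\delta_k\wedge\zeta,\qquad
\beta_i=\begin{cases}\delta_{i+1}\wedge\eta_i\wedge\zeta&\text{for even }i<k\\ \delta_{i+2}\wedge\eta_i&\text{for odd }i<k.\end{cases}$$
We claim that $Q_k$ fails in $N_n$ iff $n=k$.

In $N_k$, evaluate the $p_j$ as in (F2), $q$ as $[\{x_0,\dots,x_k\}]$, and $s$ as the element that is $*$ at the starred leaves and $\bot$ elsewhere. Then $\beta_k$ holds at $x_k$, and $\beta_i$ holds at the new leaf attached at $x_i$. So $Q_k$ fails at $x_k$.

Conversely, let $Q_k$ fail at a leaf $\ell$ of $N_n$. Then $q(\ell)=\top$, so $\beta_k$ holds at $\ell$ and $\ell$ is starred. Take $g$ from Lemma~\ref{key}, and let $v\leq\ell$. At each leaf above $v$ some $\beta_i$ with $i\geq g(v)$ holds. Using Lemma~\ref{key}(ii), we obtain:
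\begin{enumerate}
\item if $g(v)=k-1$, all leaves above $v$ are starred;
\item if $g(v)<k$ is odd, all leaves above $v$ are at distance at least $2$;
\item if $g(v)$ is even, all plain leaves above $v$ are at distance at least $3$.
\end{enumerate}
The nodes strictly below $\ell$ are among $x_0,\dots,x_{n-1}$, and of these only $x_{n-1}$ has no plain leaf above it. So by item~1, $x_{n-1}<\ell$ and $g(x_{n-1})=k-1$. Let $i<n$. If $i$ is even, $x_i$ has a leaf as a child, so $g(x_i)$ is even by item~2. If $i$ is odd, $x_i$ has a plain leaf at distance $2$, so $g(x_i)$ is odd by item~3. As $g$ starts at $0$ and grows by at most $1$ at each step, $g(x_i)=i$. Hence $n=k$, as claimed.

It follows that the extensions of $\WNMl$ by $\{Q_k:k\in I\}$, for $I\subseteq\{5,7,9,\dots\}$, are pairwise distinct. They are paraconsistent, since they have the model $N_3$. Finally, for $j\geq1$ the formula $\delta_j$ never has the value $\top$ in a nontrivial WNM-chain: its last conjunct would force $p_{j-1}=\bot$, and then the preceding conjunct would be $\bot$. So every $Q_k$ is derivable in WNM.
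\end{proof}

\section{Conclusions}

The finitary logics between $\NMl$ and CPL have been described completely. Each is determined by finitely many excluded codes, which give both an axiomatization and a coNP decision procedure. The main ingredient of a code is the sequence of distances to the nearest leaf along a branch. It carries no information beyond its length when the algebra is a chain, and it plays no role when only full truth is designated. This explains why the ordinal $\varepsilon_0$ does not show up in the settings of \cite{GEGC,Gispert}.

Three questions remain open. We have not computed the exact ordinal height of the dual of the lattice in Theorem~\ref{lattice}, which is at least $\varepsilon_0$. We have not considered infinitary extensions. Finally, in view of Theorems~\ref{basis} and~\ref{wnm}, it would be interesting to characterize the locally finite varieties of MTL-algebras whose degree-preserving logic has only countably many finitary extensions.

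\end{document}
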